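\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\e}{\varepsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Example}{Example}[section]

\begin{document}
\title{\sc The corners of the trimmed Kolmogorov distance: a $(\log n)^{3/2}$ law and a Central Limit Theorem.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_n$ be the empirical distribution function of a sample from a continuous $F$, and let $R_\alpha(F_n)$ be its set of $\alpha$-trimmings. As a function of $1/(1-\alpha)$, the trimmed Kolmogorov distance $d_K(F,R_\alpha(F_n))$ is a convex polygon. Its corners are the levels at which the part of the sample responsible for the lack of fit changes. We ask how many corners there are, and prove that their mean number is
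$$\frac{\sqrt2}{3\sqrt\pi}(\log n)^{3/2}+\log n+O\big((\log n)^{2/3}\big),$$
with Gaussian fluctuations of order $(\log n)^{3/4}$. The first term counts the times that the critical interval jumps to another part of the sample, and the second the times that one of its endpoints moves. Locally the curve converges to an upper envelope of Poisson parabolas. As a consequence we obtain an asymptotically exact band for the trimmed distance, simultaneous over a range of trimming levels.
\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary:} 60F05. {\sc Secondary:} 60D05, 60G70, 62G30, 62G35.

\section{Introduction.}
Every method based on trimming leaves its user to decide how much to trim. A common response is to try all levels and look at the resulting curve. To read such a curve one must know what it looks like when nothing is wrong with the model. This paper describes it for the Kolmogorov distance, $d_K$.

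We first recall where the curve comes from. The $\alpha$-trimmings of a probability $P$ form the set
$$R_\alpha(P)=\big\{\tilde P \mbox{ probability}:\ \tilde P\le P/(1-\alpha)\big\},$$
and $P_0\in R_\alpha(P)$ holds exactly when $P$ lies in Huber's contamination neighbourhood of level $\alpha$ around $P_0$. This led del Barrio, Inouzhe and Matr\'an \cite{BIM2} to validate approximate models through $d_K(F_0,R_\alpha(F_n))$. In \cite{BIM} they identified this distance with the error in a box-constrained approximation by $L$-Lipschitz functions, $L=1/(1-\alpha)$, and computed it with Pasch-Hausdorff envelopes. We consider an i.i.d. sample $X_1,\dots,X_n$ from the model itself, a continuous distribution function $F$. If $U_1<\dots<U_n$ are the ordered values $F(X_i)$, Lemma 2.4 and Theorem 3.3 in \cite{BIM} state that $d_K(F,R_\alpha(F_n))$ equals
\begin{equation}\label{formula}
\begin{split}
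D_n(L)=\max\Big\{&\max_j\Big(U_j-L\frac{j-1}n\Big),\ \max_i\Big(1-U_i-L\frac{n-i}n\Big),\\
&\frac12\max_{i<j}\Big(U_j-U_i-L\frac{j-i-1}n\Big)\Big\}.
\end{split}
\end{equation}
So at each level the distance is certified by one interval that contains too few observations. The {\it trimming curve} $D_n$ is convex and piecewise linear, and it has a corner whenever that interval changes. Let $K_n$ be the number of its corners in $L>1$. How large is $K_n$?

The closest known results are of two kinds. The first concerns a single level. For fixed $\alpha$, del Barrio and Matr\'an \cite{BM} showed that the distance is $o_P((\log n)^\nu/n)$ for every $\nu>1$, and Bilyk and Steinerberger \cite{BS} obtained a bound of order $\log n/(\alpha n)$ by deleting points. The last maximum in (\ref{formula}) is a maximal segmental sum of a random walk. For a fixed negative drift, its Gumbel limit goes back to Iglehart \cite{Iglehart}, and the asymptotic normality of the length of such a segment is also classical (see \cite{Asmussen,DK}). Its Legendre transform is the concave majorant of the maximal $k$-spacings, which were studied for one $k$ at a time in \cite{DD,MV}.

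The second kind concerns vertices of random convex hulls. The concave majorant of a random walk has about $\log n$ faces (Sparre Andersen \cite{SA}; see \cite{AP}). The hull of $n$ Gaussian points in the plane has order $\sqrt{\log n}$ vertices (R\'enyi and Sulanke \cite{RS}; see \cite{BV,CY} for the fluctuations). Here we need the hull of {\it all the increments} of a walk, and we know of no earlier count of its vertices.

We will show (see Theorem \ref{main}) that
$$\frac{K_n-\frac{\sqrt2}{3\sqrt\pi}(\log n)^{3/2}-\log n}{(\log n)^{3/4}}$$
has a nondegenerate centred Gaussian limit. The exponent $3/2$ combines the two classical ones. There are order $\log n$ dyadic scales of $\alpha$ between $n^{-1/2}$ and $1$, and on each of them the curve behaves like a Gaussian polygon. In fact, its local limit (Theorem \ref{local}) is the process that governs Gaussian hulls \cite{EG,CY}, known in extreme value theory as Smith's process \cite{Smith}. The same analysis gives the price of inspecting many trimming levels at once: the critical value, on the Gumbel scale, grows by $\frac32\log\log n$ plus an explicit constant (Corollary \ref{band}).

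Section \ref{envelope} rewrites the curve in terms of a random walk, classifies its corners and states the main results. Section \ref{fixed} contains estimates at one level, uniform in the level. In Section \ref{mean} we compute the intensity of each class of corners. Section \ref{limits} deals with the dependence between levels and completes the proofs.

\section{The trimming curve as an upper envelope of random lines}\label{envelope}
Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, with partial sums $S_t$. An {\it interval} is a nonempty set $I$ of consecutive indices in $\{1,\dots,n\}$. Its {\it height} at $\lambda$ is
$$Z^\lambda(I)=\sum_{i\in I}\xi_i-\lambda|I|,\qquad\mbox{and we set}\qquad M(\lambda)=\max_IZ^\lambda(I).$$
An interval attaining this maximum is {\it optimal} at $\lambda$. We write $A(\lambda)$ and $A'(\lambda)$ for the maxima over the intervals containing $1$ and $n$, respectively. In the proofs the sample size will be $n-1$, so that there are $n$ spacings. This does not affect any asymptotic statement.

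\begin{Lemma}\label{walk}
Let $\bar S=S_n/(n-1)$ and $\Psi(\lambda)=\max\{\frac12(M(\lambda)+\lambda),\,A(\lambda)+\lambda,\,A'(\lambda)+\lambda\}$. The sample can be realized so that
$$D_{n-1}(L)=\Psi(L\bar S)/S_n,\qquad L\ge1,$$
and the curve $D_{n-1}$ is independent of $\bar S$.
\end{Lemma}
\noindent\textbf{Proof.}
The ratios $S_i/S_n$, $i<n$, are uniform order statistics, independent of $S_n$. Insert them in (\ref{formula}). The additional terms present in $\Psi$ are either nonpositive or halves of terms in (\ref{formula}), so they do not change its positive maximum. \quad $\Box$

\medskip
For a set $W$ of values of $\lambda$, let $K(W)$ and $K_\Psi(W)$ be the numbers of corners of $M$ and $\Psi$ in $W$. Counting slopes gives $K\le n$ and $K_\Psi\le2n$.

\begin{Lemma}\label{kinds}
Almost surely, at every corner of $M$ we have $M>0$ and there are exactly two optimal intervals. Either they are nested and share an endpoint (a {\em slide}), or they are separated by at least one index (a {\em jump}).
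\end{Lemma}
\noindent\textbf{Proof.}
Three distinct $0$-$1$ vectors are never collinear. Hence, almost surely, no two of the lines $\lambda\mapsto Z^\lambda(I)$ coincide and no three are concurrent. At a corner there are then two optimal intervals, and one of them has at least two elements. If $M\le0$, its height $M$ would be a sum of two or more terms bounded by $M$, which forces two of the $\xi_i$ to be equal. So $M>0$, and the two intervals are not adjacent, since their union would have height $2M$. If they overlap, exchanging their right endpoints gives two intervals of total height $2M$, both optimal. This is possible only if they share an endpoint. \quad $\Box$

\begin{Example}[A sample with many corners.]
If the $n+1$ spacings of $U_1,\dots,U_n$ are strictly decreasing, the first maximum in (\ref{formula}) dominates the others. The corners are then the values $n(U_j-U_{j-1})>1$ with $2\le j\le n$, and there can be $n-2$ of them.
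\end{Example}

To describe a typical sample, let $(a_i,b_i)$ be the points of a Poisson process on $\mathbb R^2$ with intensity $(2\pi)^{-1/2}e^{-b}\,da\,db$, and put
$$\mathcal Y(u)=\max_i\big(b_i-\tfrac12(u-a_i)^2\big),\qquad u\in\mathbb R.$$
This process is stationary and has standard Gumbel marginals. Let $K_\infty(W)$ be its number of corners in $W$. We will see that $\sigma_0^2=\lim_{R\to\infty}\Var (K_\infty[0,R])/R$ exists and lies in $(0,\infty)$.

\begin{Theorem}\label{main}
Let $F$ be continuous and $\mu_n=\frac{\sqrt2}{3\sqrt\pi}(\log n)^{3/2}+\log n$. Then:
\begin{itemize}
\item[(a)] $EK_n=\mu_n+O((\log n)^{2/3})$.
\item[(b)] $(K_n-\mu_n)/(\log n)^{3/4}$ converges in law to $N(0,\frac{\sqrt2}3\sigma_0^2)$.
\item[(c)] For $0<\gamma<\frac12$, the proportion of corners with $\alpha\le n^{-\gamma}$ converges in probability to $(1-2\gamma)^{3/2}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{local}
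Let $F$ be continuous and
$$Y_n(\alpha)=4n\alpha\, d_K(F,R_\alpha(F_n))-\log(2n\alpha^2).$$
If $\alpha_n=n^{-\gamma+o(1)}$ with $0<\gamma<\frac12$, the process $u\mapsto Y_n\big(\alpha_n(1+u/\sqrt{2\log(n\alpha_n^2)}\,)\big)$ converges in law to $\mathcal Y$, for uniform convergence on compact sets. The point processes of corners converge jointly with it.
\end{Theorem}

Both theorems are proved in Section \ref{limits}.

\section{The highest interval at a fixed level}\label{fixed}
From now on $c,C$ denote positive absolute constants, which may change from line to line, and $\|\cdot\|_r$ is the $L_r$-norm. We will use Harris' inequality: for independent variables, two decreasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

Fix $\lambda=1+\e>1$ and write $Z_t=S_t-\lambda t$. Let $\theta\in(0,1)$ solve $1-\theta=e^{-\lambda\theta}$, and put
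$$q=1-\theta,\qquad p=1-\lambda q,\qquad \kappa=\theta qp.$$
Then $\theta\asymp p\asymp\e\land1$, $q\asymp e^{-\lambda}$ and $d\log\theta/d\lambda=q/p$. As $\e\to0$, both $\theta/2$ and $p$ equal $\e(1+O(\e))$.

We use the standard exponential change of measure (see \cite{Asmussen}). Under $\tilde P$ the $\xi_i$ are exponential with rate $q$, and $d\tilde P/dP=e^{\theta Z_t}$ on the first $t$ steps. Overshoots are exponential, so $P(\sup_tZ_t>h)=qe^{-\theta h}$ for $h\ge0$. If $\bar Z,\bar Z'$ are independent copies of $\sup_{t\ge0}Z_t$, it follows that
\begin{equation}\label{cross}
P(\bar Z+\bar Z'>h)\le q(3+\theta h)e^{-\theta h}.
\end{equation}
Such a sum dominates the heights of all the intervals that contain a given index.

Let $\tau_h=\min\{t:Z_t>h\}$, $\tau=\tau_0$ and $\delta=-\min_{0\le t<\tau}Z_t$. The variable $\tau$ is the number of customers in a busy period of an M/D/1 queue. It has the Borel law $e^{-\mu k}(\mu k)^{k-1}/k!$, with $\mu=\lambda$ under $P$ and $\mu=\lambda q$ under $\tilde P$. By Stirling's formula these probabilities are at most $Ck^{-3/2}e^{-c\theta^2k}$ in both cases. We have
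\begin{equation}\label{moments}
\tilde E\tau=p^{-1},\quad \tilde E\tau^2=p^{-3},\quad \tilde E\tau^r\le C_r\theta^{1-2r}\ (r\ge1),\quad
\tilde P(\delta\ge x)\le\frac{\theta}{e^{\theta x}-q}.
\end{equation}
The last bound comes from stopping the $\tilde P$-martingale $e^{-\theta Z_t}$ when $Z$ leaves $(-x,0]$. It gives $\tilde E\delta^2\le C/\theta$. For $\pi_a=P(\tau>a)$ and $\varpi(t)=\sum_{a+a'=t}\pi_a\pi_{a'}$, the bound on the Borel law gives
\begin{equation}\label{pi}
0\le\pi_a-\theta\le C(a+1)^{-1/2}e^{-c\theta^2a},\qquad \theta^2t\le\varpi(t)\le\theta^2t+C\qquad(a,t\ge0).
\end{equation}

An interval $(i,j]$ of positive height is a {\it rise} if $Z_i<Z_t<Z_j$ for $i<t<j$. Let $\rho_k(h)\,dh$ be the probability that $(0,k]$ is a rise with height in $dh$.

\begin{Lemma}\label{rise}
We have $\rho_k(h)=q\,p(h)e^{-\theta h}P(T_h=k)$, where $p\le p(h)\le p/(1-e^{-\theta h})$ and $T_h$ is a random variable with
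$$ET_h\le1+qh/p,\qquad \Var (T_h)\le\varsigma^2:=qh/p^3.$$
If $\lambda\le2$ and $\theta h\ge C$, then $ET_h=qh/p+O(\theta^{-2})$, and $T^*=(T_h-ET_h)/\varsigma$ satisfies:
\begin{itemize}
\item[(i)] $Ee^{cT^*}\le C$, and $T^*$ converges in law to $N(0,1)$ as $\theta h\to\infty$.
\item[(ii)] If $T^{**}$ is an independent copy, $E|T^*-T^{**}|=2/\sqrt\pi+O((\theta h)^{-1}+\theta^2)$.
\end{itemize}
\end{Lemma}
\noindent\textbf{Proof.}
Let $\mathcal S_h=\{Z_t>0,\ 1\le t\le\tau_h\}$. Given $Z_1,\dots,Z_{k-1}\in(0,h)$, the $\tilde P$-density of $Z_k$ at $h$ is $q$ times the probability that $Z_k>h$. This gives the formula, with $p(h)=\tilde P(\mathcal S_h)$ and $T_h$ distributed as $\tau_h$ under $\tilde P(\cdot|\mathcal S_h)$. By ladder duality, $p(\infty)=1/\tilde E\tau=p$. From above $h$, the $\tilde P$-probability of ever becoming negative is at most $e^{-\theta h}$. The bounds on $p(h)$ follow.

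Under $\tilde P$ the ascending ladder heights form a Poisson process of rate $q$. Mark each of them with the duration and depth of the excursion that follows it. By lack of memory, the marks are independent copies of $(\tau,\delta)$, independent of the heights. The event $\mathcal S_h$ says that the first step is positive and that no ladder height $x\le h$ carries a depth $\delta\ge x$. Therefore $T_h-1$ is compound Poisson, with L\'evy measure $q\tilde E[(h-\delta)_+;\tau\in\cdot\,]$. Its $r$-th cumulant is at most $qh\tilde E\tau^r$. It differs from that value by at most $\tilde E[\tau^r\delta]\le C_r\theta^{-2r}$, by (\ref{moments}) and Cauchy-Schwarz. This proves the claims on the mean and variance.

For $\lambda\le2$, it also shows that $T^*$ has variance $1+O(1/(\theta h))$ and $r$-th cumulant $O((\theta h)^{1-r/2})$. Moreover $\tilde E(e^{a\tau}-1-a\tau)\le Ca^2\theta^{-3}$ for $0\le a\le c\theta^2$. These facts give (i).

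For (ii) we write
$$E|T^*-T^{**}|=\frac2\pi\int_0^\infty\frac{1-e^{-\psi(t)}}{t^2}\,dt,\qquad
\psi(t)=2q\tilde E\big[(h-\delta)_+(1-\cos(t\tau/\varsigma))\big].$$
With $t^2$ in place of $\psi(t)$, the value would be $2/\sqrt\pi$. For $t\le c\sqrt{\theta h}$, the second and fourth cumulants give $|e^{-\psi(t)}-e^{-t^2}|\le C(t^2+t^4)e^{-t^2/2}/(\theta h)$. For $c\sqrt{\theta h}\le t\le\pi\varsigma$, the frequency $\omega=t/\varsigma$ lies in $[c\theta^2,\pi]$. Since $\tilde P(\tau=k)\ge c\theta^3$ for $k\le2\theta^{-2}$, we get $\tilde E(1-\cos\omega\tau)\ge c\theta$. Together with $\tilde P(\delta\ge h/2)\le2\theta e^{-\theta h/2}$, this yields $\psi(t)\ge c\theta h$. Finally, $t>\pi\varsigma$ contributes $O(1/\varsigma)=O(\theta^2)$. \quad $\Box$

\medskip
In a walk of $t$ steps, a rise $(i,j]$ is a {\it peak} if $Z\ge Z_i$ before time $i$ and $Z\le Z_j$ after time $j$. Distinct peaks are a.s. disjoint, and an optimal interval of positive height is a peak. By independence, the mean number of peaks of length $k\le t$ and height in $dh$ is
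\begin{equation}\label{peaks}
\rho_k(h)\,\varpi(t-k)\,dh.
\end{equation}
Let $G_t(h)$ be the probability that no interval in $(0,t]$ is higher than $h$. Set $\sigma_0=0$ and let $\sigma_{j+1}$ be the first $t$ such that $(\sigma_j,t]$ contains an interval higher than $h$. The gaps between these stopping times are i.i.d., with $P(\sigma_1>t)=G_t(h)$. Every interval higher than $h$ contains some $\sigma_j$.

\begin{Lemma}\label{gumbel}
Uniformly in $\lambda>1$, $t\ge0$ and $\theta h\ge C$, and with $x=t\kappa e^{-\theta h}$,
$$1-G_t(h)\le C(x+e^{-\theta h}),\qquad \log G_t(h)=-x+O\big((1+x)e^{-\theta h/3}\big).$$
\end{Lemma}
\noindent\textbf{Proof.}
The first bound follows by integrating (\ref{peaks}). For the second, take $b=\lceil\theta^{-2}e^{\theta h/2}\rceil$ and $\beta=1-G_b(h)$. Let $\mu$ be the mean number of peaks higher than $h$ in a walk of $b$ steps. Having $j$ of them implies $\sigma_j\le b$, so $\beta\le\mu\le\sum_{j\ge1}\beta^j$. By (\ref{pi}), (\ref{peaks}) and Lemma \ref{rise},
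$$\mu=\kappa e^{-\theta h}\big(b+O(h/\theta)\big)\big(1+O(e^{-\theta h})\big).$$
Hence $\beta=b\kappa e^{-\theta h}(1+O(e^{-\theta h/3}))\le Ce^{-\theta h/2}$. The right-hand side of (\ref{cross}), which we call $\beta'$, is $O(\beta e^{-\theta h/3})$. Cut the walk into pieces of length $b$. Independence and Harris' inequality give
$$[(1-\beta)(1-\beta')]^{\lceil t/b\rceil}\le G_t(h)\le(1-\beta)^{\lfloor t/b\rfloor},$$
and the claim follows. \quad $\Box$

\section{The mean number of slides and jumps}\label{mean}
We write
$$\ell=\log n,\qquad N=n\kappa,\qquad v=\log N,\qquad s=\sqrt{q\theta v/p^3}.$$
By Lemma \ref{gumbel}, $\theta M(\lambda)-v$ is nearly Gumbel when $N$ is large. The {\it intensity} of a class of corners is the density, in $\lambda$, of their mean number. We count slides by cutting a piece out of the path, in the spirit of the path transformations used for concave majorants in \cite{AP}.

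\begin{Proposition}\label{slides}
For $\lambda>1$ the intensity of slides is at most $2q/p$. If $\lambda\le2$ and $N\ge C$, it equals $(2q/p)(1+O(N^{-1/4}))$.
\end{Proposition}
\noindent\textbf{Proof.}
By symmetry it suffices to count slides between $(i,j]$ and $(i,j+k]$. At such a corner the piece $B=(j,j+k]$ has height $0$, so $\lambda$ is its average. Its partial sums of $\xi-\lambda$ are nonpositive, and we call their minimum $-\delta$. Delete $B$, and let $M'$ be the maximal height in the remaining sequence of $n-k$ terms. Then $(i,j]$ is optimal for that sequence, and $\delta\le M'$.

Conversely, insert such a piece just after the optimal interval of a sequence with $M'\ge\delta$. Intervals starting in $B$ have height at most $\delta$, and all others have height at most $M'$. So we obtain a slide.

For each $j$, the piece and the remaining sequence are independent. Given both, a.s. exactly one $j$ is the right endpoint of the optimal interval. Also, on $\{\tau\ge k\}$, the conditional density of $S_k/k$ at $\lambda$, given the first $k-1$ steps, is $k$ times the conditional probability that $\tau=k$. Summing over $j$ and $k$, these slides have intensity
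$$\sum_{k<n}k\,P(\tau=k,\ \delta\le M'_{n-k})=q\,\tilde E\big[\tau\,(1-G_{n-\tau}(\delta));\ \tau<n\big]\le q/p.$$
With $h=v/(2\theta)$, the loss in the last inequality is at most
$$\tilde E[\tau;\tau>n/2]+\tilde E[\tau;\delta\ge h]+G_{\lceil n/2\rceil}(h)/p.$$
This is $O(N^{-1/4}/p)$ by (\ref{moments}), Cauchy-Schwarz and Lemma \ref{gumbel}. \quad $\Box$

\medskip
We also need moment bounds. The face lengths of the concave majorant of $S_0,\dots,S_t$ are distributed as the cycle lengths of a uniform permutation. Given the lengths, the increments over the faces are independent and distributed as the corresponding sums (see \cite{AP}). So, if $f(W)$ is the number of faces with slope in $W\subset(1,\infty)$, its $r$-th factorial moment is at most
\begin{equation}\label{faces}
\Big(\sum_{k\ge1}k^{-1}P(S_k/k\in W)\Big)^r=\Big(\int_W\frac qp\,d\lambda\Big)^r,
\end{equation}
whatever the value of $t$. A line occurs only once in an upper envelope. Hence, for every real interval $W$,
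\begin{equation}\label{box}
K_\Psi(W)\le K(W)+f(W)+f'(W)+2,
\end{equation}
where $f$ and $f'$ count the corners of $A$ and $A'$, and both obey (\ref{faces}).

\begin{Lemma}\label{count}
Let $n^{-1/2}\le\e\le1$, $\lambda=1+\e$, $W=[1+\e,1+2\e]$ and $r\ge1$. For $h>0$, let $V(h)$ be the number of intervals with $Z^\lambda(I)>h$ that are optimal somewhere in $W$.
\begin{itemize}
\item[(a)] If $t>0$ and $G_{\lfloor t\rfloor}(h)\ge\frac12$, then $\|V(h)\|_r\le C_r(1+n/t)^2$.
\item[(b)] $\|K(W)\|_r\le C_rN^2$.
\end{itemize}
\end{Lemma}
\noindent\textbf{Proof.}
An interval counted by $V(h)$ contains some $\sigma_j\le n$. Its right endpoint is then a vertex of the concave majorant of the walk on $[\sigma_j,n]$, with a supporting slope in $W$. By the strong Markov property and (\ref{faces}), the number of possible right endpoints has $L_{2r}$-norm at most $C_r\sum_jP(\sigma_j\le n)^{1/(2r)}$. Each gap exceeds $t$ with probability at least $\frac12$, so $P(\sigma_j\le n)\le e^{-cj}$ for $j\ge4n/t$. The norm is therefore at most $C_r(1+n/t)$. Time reversal gives the same bound for left endpoints, and (a) follows.

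For (b), consider those $h_j=2^{-j}/\e$, $j\ge0$, that are at least $1$. By Kolmogorov's inequality, (a) applies with $t=ch_j^2$, so $\|V(h_j)\|_{2r}\le C_r(4^jN)^2$. If $M(1+2\e)>h_j$, then $K(W)\le V(h_j)$. An interval of length $\lceil h_j^2\rceil$ is higher than $h_j$ at $1+2\e$ with probability at least $c$. Hence $P(M(1+2\e)\le h_j)\le C\exp(-c4^j)$. For the last index $j$ we also have $K(W)\le n\le C4^jN$. Split according to the first $j$, if any, with $M(1+2\e)>h_j$, and apply Cauchy-Schwarz. \quad $\Box$

\medskip
Put $a_0=\lceil nN^{-1/2}\rceil$. A jump at $\lambda$ is {\it regular} if $v/2\le\theta M(\lambda)\le N^{1/4}$ and both optimal intervals have length at most $a_0$.

\begin{Proposition}\label{jumps}
Let $n$ be large and $Cn^{-1/2}\le\e\le\sqrt\ell$. The intensity of regular jumps at $\lambda=1+\e$ is at most $Cs$. For $\lambda\le2$ it equals
$$\frac s{\sqrt\pi}\big(1+O(v^{-1}+\theta^2)\big).$$
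The mean number of other jumps in $[1+\e,1+2\e]$ is at most $C\exp(-N^c)$.
\end{Proposition}
\noindent\textbf{Proof.}
We begin with the last claim. Cut the window into a bounded number of parts on which $\theta$ and $v$ vary by at most ten percent. An irregular jump in one part forces one of three events: $\theta M\le2v/3$ at its right end, $\theta M\ge N^{1/5}$ at its left end, or $M(1+\e/2)\ge a_0\e/2$ for the least value of $a_0$ on that part. Since $\theta^2a_0\ge c\sqrt N$, Lemma \ref{gumbel} bounds the three probabilities by $C\exp(-N^c)$. Now use Cauchy-Schwarz, with Lemma \ref{count}(b) if $\e\le1$ and with $K\le n\le N^2$ otherwise.

\smallskip\noindent
$\bullet$\hspace{3mm}{\it An exact formula.} Two separated intervals, of lengths $k$ and $k'$, leave three pieces of the walk, of lengths $a_1,a_2,a_3$. Up to null sets, both are optimal with height $h>0$ if and only if:
\begin{itemize}
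\item[--] both are rises of height $h$, and no piece contains an interval higher than $h$;
\item[--] every interval inside a piece and adjacent to one of the rises has height at most $0$;
\item[--] the middle piece has height at most $-h$.
\end{itemize}
Necessity is clear. For sufficiency, an interval meeting one rise has height at most $h$, and an interval meeting both has height at most $h-h+h$. Let $P_{a_1},Q_{a_2},P_{a_3}$ be the probabilities of the conditions on the three pieces. The sums over the rises are $h+\lambda k$ and $h+\lambda k'$, and passing from them to $(\lambda,h)$ has Jacobian $|k-k'|$. So the intensity of regular jumps is
\begin{equation}\label{rice}
\int_{v/(2\theta)}^{N^{1/4}/\theta}\sum_{k,k'\le a_0}|k-k'|\,\rho_k(h)\rho_{k'}(h)\,H\,dh,\qquad
H=\sum_{a_1+a_2+a_3=n-k-k'}P_{a_1}Q_{a_2}P_{a_3}.
\end{equation}

\smallskip\noindent
$\bullet$\hspace{3mm}{\it The factor $H$.} Let $x=Ne^{-\theta h}$, and let $\mathcal E$ stand for any quantity of the form $\exp(-x+O((1+x)N^{-1/6}))$. By Lemma \ref{gumbel}, a product of at most three factors $G_t(h)$, with total length $n-O(a_0)$, is of this form. We claim that
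\begin{equation}\label{H}
H=\tfrac12n^2\theta^4\,\mathcal E.
\end{equation}
All the conditions on the pieces are decreasing. Harris' inequality gives $P_a\ge\theta G_a(h)$ and $Q_a\ge\theta^2G_a(h)P(Z_a\le-h)$. For $a\ge a_0$ the last probability is $1-O(N^{-1/2})$, by Chebyshev's inequality. This proves the lower bound in (\ref{H}).

For the upper bound, impose the adjacency conditions only on the $a_0$ steps next to each rise, and the height condition only on the remaining steps. By (\ref{pi}), $\pi_{a_0}\le\theta(1+1/N)$, so
$$P_a\le(1+1/N)\,\pi_a\,G_{(a-a_0)_+}(h),\qquad Q_a\le(1+1/N)^2\theta^2G_{a-2a_0}(h),$$
the second for $a\ge2a_0$. By (\ref{pi}) again, the terms with $a_2\ge2a_0$ contribute at most $\frac12n^2\theta^4\mathcal E$. The walk reaches $(-\infty,-h]$ before becoming positive with probability at most $\theta/(1-e^{-\theta h})$. The Markov property at that time gives
$$\sum_{a<2a_0}Q_a\le C\theta\sum_{a<2a_0}\pi_a\le Ca_0\theta^2.$$
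The remaining terms therefore contribute at most $Ca_0n\theta^4\mathcal E$, and (\ref{H}) is proved.

\smallskip\noindent
$\bullet$\hspace{3mm}{\it Integration.} By Lemma \ref{rise} and (\ref{H}), the intensity (\ref{rice}) equals
$$\frac\theta2\int x\,\mathcal E\;E\big[|T_h-T_h'|;\ T_h,T_h'\le a_0\big]\,dx,\qquad Ne^{-N^{1/4}}\le x\le\sqrt N,$$
where $T_h'$ is an independent copy of $T_h$. Here $\theta\varsigma=s\sqrt{1-v^{-1}\log x}$, so $E|T_h-T_h'|\le\sqrt2\,\varsigma$ gives the bound $Cs$. For $\lambda\le2$, dropping the restriction on the lengths changes the expectation by at most $2ET_h^2/a_0\le C\varsigma N^{-1/8}$. We conclude by Lemma \ref{rise}(ii) and $\int_0^\infty xe^{-x}dx=1$. \quad $\Box$

\section{Local limits and asymptotic independence of distant levels}\label{limits}
Put $g=\ell^{1/6}$. Most corners lie in the {\it bulk} $\e_-\le\e\le\e_+$, where $\e_-\sim e^gn^{-1/2}$ and $\e_+\sim e^{-g}$. There, relative errors $O(\e)$ are smaller than every power of $1/\ell$. In the bulk we may thus use the simpler values
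$$v=\log(2n\e^2),\qquad s=\sqrt{2v}/\e.$$
Note that $s$ is the derivative of $\frac{\sqrt2}3v^{3/2}$ with respect to $\e$. Define $\e_j$ by $\frac{\sqrt2}3v^{3/2}=j$, and choose $\e_\pm$ among these points. The bulk then consists of
\begin{equation}\label{cells}
J=\tfrac{\sqrt2}3\,\ell^{3/2}+O(\ell^{2/3})
\end{equation}
{\it cells} $[1+\e_j,1+\e_{j+1}]$. Let $\chi_j$ be the number of corners of $M$ in cell $j$.

Set $Y(\e)=2\e M(1+\e)-v$. By Lemma \ref{gumbel} and the trivial bound $Y\ge-v-1$, the variable $Y(\e)$ is asymptotically standard Gumbel, and
\begin{equation}\label{tails}
P(Y(\e)>y)\le Ce^{-y/2},\qquad P(Y(\e)<-y)\le C\exp(-ce^y),\qquad y\ge0.
\end{equation}
This holds uniformly for $\e_-/2\le\e\le2\e_+$. Around a base point $\e$ we put $\e(u)=\e(1+u/\sqrt{2v})$ and
$$X(u)=2\e M(1+\e(u))-v+u\sqrt{v/2}.$$
Then $X$ is the upper envelope of the lines $y_I-z_Iu$, where
$$y_I=2\e Z^{1+\e}(I)-v,\qquad z_I=(2\e^2|I|-v)/\sqrt{2v}.$$
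A Taylor expansion gives, uniformly for bounded $u$ and with deterministic error terms,
\begin{equation}\label{XY}
X(u)=(1+o(1))\,Y(\e(u))+u^2/2+o(1).
\end{equation}

\begin{Lemma}\label{bounded}
For $0<\eta\le2$, let $\Xi_\eta$ be the largest value of $-y_I$ among the intervals that are optimal for some $u\in[0,\eta]$. Then, for $y\ge0$,
\begin{equation}\label{deficit}
P(\Xi_\eta\ge y)\le C\exp(-ce^{y/2})+Ce^{-cy/\eta}.
\end{equation}
Moreover, $\|\chi_j\|_r\le C_r$ for every cell and every $r\ge1$.
\end{Lemma}
\noindent\textbf{Proof.}
By convexity, the supporting slopes of $X$ on $[0,2]$ lie between $X(0)-X(-1)$ and $X(3)-X(2)$. Hence
$$\Xi_\eta\le-X(0)+\eta\big(X(3)-X(2)-X(0)+X(-1)\big),$$
and (\ref{deficit}) follows from (\ref{tails}) and (\ref{XY}).

On $\{\Xi_\eta<y\}$, the number of corners with $u\in[0,\eta]$ is bounded by a variable of $L_{2r}$-norm at most $C_re^{2y}$. Indeed, for $y\le v-C$, Lemma \ref{gumbel} allows us to use Lemma \ref{count}(a) with $h=(v-y)/(2\e)$ and $t=cne^{-y}$. For larger $y$ we use Lemma \ref{count}(b). So that number has $L_r$-norm at most $C_r(1+\sum_{y\ge1}e^{2y}P(\Xi_\eta\ge y)^{1/(2r)})$, which is bounded when $\eta=\eta(r)$ is small. A cell is covered by $O(1/\eta)$ such ranges, each with its own base point. \quad $\Box$

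\medskip
Take an integer $m$ with $e^{g/8}\le m\le e^{g/4}$. Cut the walk into $m$ {\it blocks} of $\lfloor n/m\rfloor$ steps, leaving fewer than $m$ steps over. Let $\Omega$ be the event that, throughout the bulk, every optimal interval lies in a block and $M>2(A\lor A')+\lambda$. On $\Omega$ the box constraints are inactive in the bulk, that is, $\Psi=\frac12(M+\lambda)$ there.

\begin{Lemma}\label{reduction}
We have $P(\Omega^c)\le Ce^{-cg}$ and $E|K_{n-1}-\sum_j\chi_j|=O(\ell^{2/3})$.
\end{Lemma}
\noindent\textbf{Proof.}
Mark the endpoints of the blocks and the leftover indices, at most $3m$ in all. On a window $[1+\e,1+2\e]$ we have $M\ge v/(5\e)$, except with probability $C\exp(-N^c)$. By (\ref{cross}), all intervals containing a marked index have height at most $v/(11\e)$ there, except with probability $CmN^{-1/6}$. The bulk is covered by $O(\ell)$ windows, and $N\ge e^{2g}$ in all of them. This proves the first claim.

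By (\ref{faces}), (\ref{box}) and Lemma \ref{bounded}, the numbers of corners of $M$ and $\Psi$ in the bulk have $L_2$-norm $O(\ell^{3/2})$. They agree on $\Omega$, so they differ by $o(1)$ in $L_1$.

Next we bound the two ends. Propositions \ref{slides} and \ref{jumps}, with (\ref{box}) and with Lemma \ref{count}(b) for bounded $N$, give
$$EK_\Psi[1+n^{-1/2},1+3\e_-]=O(g^{3/2}),\qquad EK_\Psi[1+\e_+,\sqrt\ell\,]=O(g\sqrt\ell).$$
If $M$ has corners beyond $\sqrt\ell$, their number is at most the length $k$ of the optimal interval at $\sqrt\ell$. That interval has positive height, so $k(\sqrt\ell-2)\le M(2)$. Since $EM(2)_+=O(\ell)$, we get $EK_\Psi[\sqrt\ell,\infty)=O(\sqrt\ell)$.

Finally we use Lemma \ref{walk}. Except with probability $O(n^{-2})$, we have $|\bar S-1|\le\e_-/2$. In that case $0\le K_{n-1}-K_\Psi[1+\e_-,\infty)\le K'$, where $K'$ counts the corners of $D_{n-1}$ in $(1,1+2\e_-)$. The event $1\le\sqrt n(\bar S-1)\le2$ has probability at least $c$ and is independent of $K'$. On it, $K'\le K_\Psi[1+n^{-1/2},1+3\e_-]$. Hence $EK'=O(g^{3/2})$. \quad $\Box$

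\begin{Proposition}\label{conv}
Along any sequence of base points in the bulk, $X$ converges in law to $\mathcal Y(u)+u^2/2$, locally uniformly and jointly with the point processes of corners.
\end{Proposition}
\noindent\textbf{Proof.}
Let $\phi$ be the standard normal density, and let $(y_i,z_i)$ be a Poisson process of intensity $e^{-y}\phi(z)\,dy\,dz$. The substitution $a=-z$, $b=y+z^2/2$ shows that $X_\infty(u)=\max_i(y_i-z_iu)$ is a version of $\mathcal Y(u)+u^2/2$.

In each block take the highest interval at the base point, and record its pair $(y_I,z_I)$. By (\ref{peaks}) and Lemma \ref{rise}, the mean number of peaks of a block with $y_I>y$ and $z_I\le z$ is asymptotic to $m^{-1}e^{-y}\int_{-\infty}^z\phi$. Peaks other than the highest contribute $O(m^{-2})$ to this mean. The blocks are independent, so the recorded pairs converge to the Poisson process above.

By (\ref{XY}) and convexity, the processes $X$ are tight. Since $X$ dominates the recorded lines, any joint subsequential limit $X^*$ satisfies $X^*\ge X_\infty$. By (\ref{XY}) again, $X^*(u)$ and $X_\infty(u)$ have the same law for each $u$. Hence $X^*=X_\infty$.

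Realize this convergence almost surely. Every neighbourhood of a corner of $X_\infty$ eventually contains a corner of $X$. So the number $K^X$ of corners of $X$ in a fixed bounded open interval $W$ satisfies $\liminf K^X\ge K_\infty(W)$. By Mecke's formula \cite{LP} and stationarity, the corners of $X_\infty$ have intensity
$$\frac12\iint|z-z'|\phi(z)\phi(z')\,dz\,dz'\int e^{-2y}\exp(-e^{-y})\,dy=\frac1{\sqrt\pi}.$$
Propositions \ref{slides} and \ref{jumps} give $EK^X\to|W|/\sqrt\pi=EK_\infty(W)$. Since $E(K_\infty(W)-K^X)_+\to0$ by dominated convergence, $K^X\to K_\infty(W)$ in $L_1$. \quad $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{local}.}
The level $\alpha$ corresponds to $\e=\bar S/(1-\alpha)-1$. Uniformly for $-\log\alpha/\ell$ in a compact subset of $(0,\frac12)$, we have $\e=\alpha(1+O_P(n^{-a}))$ for some $a>0$. On $\Omega$, Lemma \ref{walk} gives $2S_nD_{n-1}(L)=M(1+\e)+1+\e$. Also $\e M(1+\e)=O_P(\ell)$ uniformly, by (\ref{tails}) and monotonicity. Therefore
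\begin{equation}\label{transfer}
Y_{n-1}(\alpha)=Y(\e)+o_P(1)
\end{equation}
uniformly on that range. The local coordinate $u$ changes by $o_P(1)$, and the result follows from Proposition \ref{conv} and (\ref{XY}). \quad $\Box$

\medskip
It remains to show that distant cells are governed by different blocks. A block is {\it $y$-active} in cell $j$ if it contains an interval with $y_I\ge-y$, for the base point $\e_j$. For $0\le y\le\sqrt g$ this has probability at most $Ce^y/m$, by Lemma \ref{gumbel}.

\begin{Lemma}\label{twice}
Let $j<j'$, $w=(j'-j)\land\sqrt g$ and $0\le y\le\sqrt g$. A given block is $y$-active in both cells with probability at most $Ce^{2y-cw}/m$.
\end{Lemma}
\noindent\textbf{Proof.}
We use primes for quantities attached to $j'$. Put $\zeta=\e/\e'<1$ and $\Delta=(1-\zeta)\sqrt v$. If $\zeta\ge\frac12$, then $j'-j\le\sqrt{2v'}\log(1/\zeta)\le C\Delta$. Otherwise $\Delta\ge c\sqrt g$. So $\Delta\ge cw$ always. In view of the bound for one cell, we may assume that $\Delta$ is large and $y\le\Delta$.

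Let $I$ and $I'$ be the highest intervals of the block at $\lambda=1+\e$ and $\lambda'=1+\e'$. By the strong Markov property, the case of disjoint intervals contributes at most $C(e^y/m)^2$. If they meet, then $I'\subset I$, because
$$Z^\lambda(I\cup I')+Z^{\lambda'}(I\cap I')=Z^\lambda(I)+Z^{\lambda'}(I')+(\lambda'-\lambda)|I'\setminus I|.$$
Now $I'$ is a peak of the block at $\lambda'$, with coordinates $y'\ge-y$ and $z'$. Put $x=c_1\Delta$, with $c_1$ a small constant. By (\ref{peaks}) and Lemma \ref{rise}(i), the mean number of such peaks with $y'>x$ or $z'>x$ is at most $Ce^{y-cx}/m$. For the other peaks, since $v'=v-2\log\zeta$,
\begin{eqnarray*}
2\e\big(Z^\lambda(I)-Z^\lambda(I')\big)&\ge& v-y-\zeta(v'+x)-\zeta(1-\zeta)\big(v'+x\sqrt{2v'}\big)\\
&\ge&\Delta^2-y-C-Cx(1+\Delta)\ \ge\ \Delta^2/2.
\end{eqnarray*}
So $I'$ can be extended with a gain in height, at $\lambda$, of at least $\Delta^2/(4\e)$. This is an increasing event in the variables outside $I'$, and it has probability at most $Ce^{-c\Delta^2}$ by (\ref{cross}). The conditions that turn a rise into a peak are decreasing in those variables. By Harris' inequality, the mean number of peaks with $y'\ge-y$ that admit such an extension is at most $Ce^{y-c\Delta^2}/m$. \quad $\Box$

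\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Integrate Propositions \ref{slides} and \ref{jumps} over the bulk. The mean number of jumps is $J/\sqrt\pi+O(\sqrt\ell)$. The mean number of slides is $2\log(\e_+/\e_-)+o(1)=\ell+O(g)$. With (\ref{cells}) and Lemma \ref{reduction}, this proves (a).

\smallskip\noindent
$\bullet$\hspace{3mm}{\it The variance.} By Lemma \ref{reduction} and (\ref{deficit}) with $\eta=2$, except with probability $Ce^{-cy}$ the function $M$ agrees on cell $j$ with the maximum over the blocks that are $y$-active there. Recall that, if each of $m$ i.i.d. objects falls in a given set with probability $\beta$, those that do are within total variation distance $m\beta^2$ of a Poisson process with the same mean.

Apply this to the blocks that are $y$-active in cell $j$ or in cell $j'$, with $y$ a small multiple of $w$. Then discard the blocks active in both, using Lemma \ref{twice}. The two cells now depend on disjoint parts of a Poisson process. So the law of $(\chi_j,\chi_{j'})$ is within $Ce^{-cw}$ of a product law, and hence of the product of its marginals. By Lemma \ref{bounded},
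\begin{equation}\label{cov}
|\Cov(\chi_j,\chi_{j'})|\le C\exp\big(-c\,(|j-j'|\land\sqrt g)\big).
\end{equation}
For fixed $k$, Proposition \ref{conv} and Lemma \ref{bounded} show that $\Cov(\chi_j,\chi_{j+k})$ tends to $\Cov(K_\infty[0,1],K_\infty[k,k+1])$, uniformly in $j$. By (\ref{cov}) these limits are summable. Therefore $\sigma_0^2$ exists and $\Var(\sum_j\chi_j)/J\to\sigma_0^2$.

\smallskip\noindent
$\bullet$\hspace{3mm}{\it Positivity.} The variance of a square integrable Poisson functional is at least the integral, against the intensity, of the square of the mean change caused by adding one point (see \cite{LP}). Adding the parabola $(a,b)$ to $\mathcal Y$ creates at most two corners and erases all the corners below it. The mean number of corners in $[a-4,a+4]$ is $8/\sqrt\pi>4$. So there is $b_0$ such that, for $b\ge b_0$, at least three of them are erased on average. For $4\le a\le R-4$ and $b\ge b_0$, the mean change in $K_\infty[0,R]$ is then at most $-1$. Hence $\sigma_0^2\ge e^{-b_0}/\sqrt{2\pi}$.

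\smallskip\noindent
$\bullet$\hspace{3mm}{\it Normality.} Take for $y$ a small multiple of $\sqrt g$. Apply the Poisson approximation to the blocks active in some cell, and discard those active in two cells at distance at least $\sqrt g$. We find that the whole vector $(\chi_j)$ is within total variation distance $CJ^2e^{-c\sqrt g}$ of a $\lceil\sqrt g\,\rceil$-dependent vector. Truncate the coordinates of both vectors at $B=\ell^{1/100}$. By Lemma \ref{bounded}, the truncated dependent sum has the same mean and variance as $\sum_j\chi_j$, up to $o(1)$, and their laws are at total variation distance $o(1)$.

We now use the bound of Baldi and Rinott \cite{BR}. For a sum of $J$ variables bounded by $B$, with variance $\sigma^2$ and a dependency graph of degree $D$, the standardized sum is within Kolmogorov distance $C(JD^2B^3/\sigma^3)^{1/2}$ of $N(0,1)$. Here $\sigma^2\asymp J\asymp\ell^{3/2}$ and $D=O(\ell^{1/12})$, so the bound tends to $0$. Since $\ell^{2/3}=o(\ell^{3/4})$, Lemma \ref{reduction} gives (b).

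\smallskip
For (c), the number of cells with $\e\le n^{-\gamma}$ is asymptotic to $(1-2\gamma)^{3/2}J$. Uniformly, $E\chi_j\to1/\sqrt\pi$, and by (\ref{cov}) the sum over these cells has variance $O(J)$. With probability tending to one, passing from $\e$ to $\alpha$ affects at most two cells. Chebyshev's inequality and the bounds on the ends in Lemma \ref{reduction} complete the proof. \quad $\Box$

\medskip
We close with the simultaneous band, a result of Darling-Erd\H{o}s type \cite{DE}.

\begin{Corollary}[A band for the trimming curve.]\label{band}
Let $F$ be continuous, $0<\gamma<\gamma'<\frac12$ and
$$\Gamma=\frac{(1-2\gamma)^{3/2}-(1-2\gamma')^{3/2}}{3\sqrt\pi}.$$
For every $x\in\mathbb R$, the probability that
$$d_K(F,R_\alpha(F_n))\le\frac{\log(2n\alpha^2)+\frac32\log\log n+x}{4n\alpha}\qquad\mbox{for all }\alpha\in[n^{-\gamma'},n^{-\gamma}]$$
converges to $\exp(-\Gamma e^{-x})$.
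\end{Corollary}
\noindent\textbf{Proof.}
Let $k=\lceil\ell^{3/2}e^x\rceil$ and $m=\lceil e^{g/6}\rceil$. Let $\beta$ be the probability that a given block contains an interval with $2\e Z^{1+\e}(I)>\log(2kn\e^2)$ for some $\e\in[n^{-\gamma'},n^{-\gamma}]$. By (\ref{transfer}) and Lemma \ref{reduction}, it suffices to show that $m\beta\to\Gamma e^{-x}$, and that this persists when the ends of the range move by one cell.

Regard the block as one of the $km$ blocks of a walk with $kn$ steps, and use the cells and normalization of that longer walk. The threshold then becomes $Y=0$, and the range consists of $J'\sim\sqrt{2\pi}\,\Gamma\ell^{3/2}$ cells. Let $E_j$ be the event that the block exceeds the threshold in cell $j$. We have $P(\sup_{[0,R]}\mathcal Y\le0)=\exp(-1-R/\sqrt{2\pi})$. So Proposition \ref{conv} gives, uniformly over groups of $R$ consecutive cells,
$$km\,P\Big(\bigcup E_j\Big)\to1+R/\sqrt{2\pi}.$$

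Suppose that $E_j$ holds and the block is not $y$-active in cell $j$, where $y\ge2$. Then one of its lines is below $-y$ at $u=0$ and above $-1$ at some $u\in(0,2]$. That line exceeds $y-2$ at $u=4$, which has probability at most $Ce^{-cy}/(km)$ by Lemma \ref{gumbel}. Combining this with Lemma \ref{twice},
$$km\,P(E_j\cap E_{j'})\le C\exp\big(-c\,(|j-j'|\land\sqrt g)\big).$$
Bonferroni's inequalities, applied to the groups, now give $km\beta/J'=(2\pi)^{-1/2}+O(1/R)+o(1)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain $m\beta\to\Gamma e^{-x}$. \quad $\Box$

\end{document}
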